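\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,latexsym}

\def\bproof{\noindent {\em Proof.} \hspace{1mm}}
\def\eproof{\hfill \ensuremath{\Box}\medskip}

\begin{document}

\title{Minimal time control of fed-batch processes:\\
an elementary convergence proof for the smooth approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Rapaport and Dochain approximate the minimal time problem for a fed-batch reactor by adding a small second input along a bounded vector field. Their main result is that, when the target point is reachable, the optimal trajectories of the approximate problems converge, up to a sub-sequence, to an optimal trajectory of the reactor. We give a short, self-contained proof that uses neither differential inclusions nor weak compactness. In the variables ``total biomass'' and ``volume'', trajectories are described by two relations that contain no control and are preserved by uniform limits.
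\end{abstract}

\section{Introduction}

A fed-batch reactor is filled gradually while micro-organisms consume the substrate brought by the feed. In wastewater treatment, for instance, one wants to obtain a full tank with little substrate as early as possible. When the growth function has several local maxima, several singular arcs compete for optimality. Rapaport and Dochain \cite{RD} compare them numerically, by means of an approximate problem whose optimal controls are smooth. This method rests on a convergence result \cite[Proposition 3]{RD}, which is the subject of the present paper.

The difficulty is to show that a limit of approximate trajectories is driven by an admissible control, although the controls may oscillate. We avoid it by noting that feeding adds no biomass, and that the flow rate is the derivative of the volume. The control can thus be read off the limit path, and the Arzel\`a--Ascoli Theorem is the only compactness result needed. The same variables give the uniform bound on the approximate trajectories, which is stated without proof in \cite{RD}.

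Section \ref{model} sets out the model and the assumptions. Section \ref{traj} describes the trajectories without their controls, and Section \ref{approx} proves the convergence result. Section \ref{target}, which that proof does not use, gives a condition under which the target point is reachable and can replace the usual target set. Section \ref{concl} concludes.

\section{The model}
\label{model}

Let $S$ and $X$ be the concentrations of substrate and biomass (the yield being normalized to one), $V$ the volume, $S_{in}$ the feed concentration and $Q\in[0,Q_{max}]$ the flow rate. The mass balances are
\[
\dot S=-\mu(S)X+\frac QV(S_{in}-S),\qquad
\dot X=\mu(S)X-\frac QV X,\qquad \dot V=Q .
\]
They keep $V(X+S-S_{in})$ equal to its initial value $M_0$. The state therefore reduces to $\xi=(S,V)$, with
\begin{equation}\label{dyn}
\dot S=-\mu(S)\left(\frac{M_0}{V}+S_{in}-S\right)+\frac QV(S_{in}-S),
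\qquad \dot V=Q .
\end{equation}
A trajectory is an absolutely continuous solution for a measurable input. We fix $S_{ref}\in(0,S_{in})$, an initial biomass concentration $X_0>0$, and the points
\[
z_0=(S_0,V_0)\in[S_{ref},S_{in})\times(0,V_{max}],\qquad z_f=(S_{ref},V_{max}).
\]
As in \cite[Section 4]{RD}, the {\em original problem} is to steer (\ref{dyn}) from $z_0$ to $z_f$ in minimal time. We write $T$ for the infimum of the transfer times. Since $V$ is non-decreasing, any trajectory that ends at $z_f$ satisfies the constraint $V\leq V_{max}$.\\

\noindent{\bf Assumption 1.} The function $\mu(\cdot)$ is $C^1$ on $[0,S_{in}]$, with $\mu(0)=0$ and $\mu(S)>0$ for $S>0$.\\

\noindent{\bf Assumption 2.} The point $z_f$ is reachable from $z_0$, that is $T<+\infty$.\\

Assumption 2 is implicit in \cite[Proposition 3]{RD}: the proof there uses it, and the conclusion cannot hold without it.

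For growth functions with at most one maximum, the optimal synthesis is due to Moreno \cite{Moreno}. For two maxima, with impulsive controls allowed, Bayen, Gajardo and Mairet \cite{BGM} have given regions in which one or the other singular arc strategy is optimal. The number of maxima plays no role in what follows.

\section{Study of the trajectories}
\label{traj}

On the domain $\Omega=(0,S_{in})\times(0,+\infty)$, consider the total biomass
\begin{equation}\label{m}
m=VX=M_0+V(S_{in}-S).
\end{equation}

\noindent{\bf Proposition 1.} Under Assumption 1, a continuous path $(S,V):[0,\theta]\to\Omega$ is a trajectory of (\ref{dyn}) if and only if, for all $0\leq s\leq t\leq\theta$,
\begin{equation}\label{rel}
0\leq V(t)-V(s)\leq Q_{max}(t-s)
\qquad\mbox{and}\qquad
m(t)-m(s)=\int_s^t\mu(S)\,m\,d\sigma .
\end{equation}

\bproof
Along a trajectory one has $\dot V=Q$ and $\dot m=\mu(S)m$, which gives (\ref{rel}). Conversely, (\ref{rel}) shows that $V$ is Lipschitz, with $Q:=\dot V\in[0,Q_{max}]$ almost everywhere, and that $m$ is $C^1$, with $\dot m=\mu(S)m$. Then $S=S_{in}-(m-M_0)/V$ is Lipschitz, and differentiating this expression gives (\ref{dyn}).
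\eproof

The variable $m$ is a familiar one in mass balance models. Removing a control from all equations but one by a change of variables is an idea of Kelley \cite{Kelley}. Doss \cite{Doss} and Sussmann \cite{Sussmann} used the same idea to pass to uniform limits in the primitive of the input. Here it is applied to the approximation of \cite{RD}.

\section{The approximation procedure}
\label{approx}

The smoothing method goes back to \cite{Spinelli}. With $Q=Q_{max}(1+u_1)/2$, the dynamics (\ref{dyn}) take the form $\dot\xi=F(\xi)+G_1(\xi)u_1$, where $|u_1|\leq1$. Let $G_2(\cdot)$ be any vector field with $\|G_2\|\leq r<+\infty$. The {\em $\epsilon$-problem} is to reach $z_f$ in minimal time with
\begin{equation}\label{aug}
\dot\xi=F(\xi)+G_1(\xi)u_1+\epsilon G_2(\xi)u_2,
\qquad u_1^2+u_2^2\leq1,\qquad \xi(0)=z_0 .
\end{equation}
The choice $u_2=0$ gives back the original trajectories, so the minimal time of the $\epsilon$-problem is at most $T$. This is our only use of optimality, and it holds whether or not $V\leq V_{max}$ is imposed on (\ref{aug}).

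Denoting the last term of (\ref{aug}) by $(e_S,e_V)$, one has $|e_S|,|e_V|\leq r|\epsilon|$ and
\begin{eqnarray}
\dot S&=&-\mu(S)\frac mV+\frac QV(S_{in}-S)+e_S, \label{eS}\\
\dot V&=&Q+e_V, \label{eV}\\
\dot m&=&\mu(S)m+(S_{in}-S)e_V-Ve_S . \label{em}
\end{eqnarray}
We first bound the trajectories.\\

\noindent{\bf Proposition 2.} Under Assumption 1, for each finite $\theta\geq0$ there are $\bar\epsilon>0$ and a compact set $K\subset\Omega$, on which $m>0$, such that every trajectory of (\ref{aug}) with $|\epsilon|\leq\bar\epsilon$ stays in $K$ for $t\leq\theta$.\\

\bproof
If $r|\epsilon|\theta\leq V_0/2$, equation (\ref{eV}) keeps $V$ in $J=[V_0/2,\,2V_0+Q_{max}\theta]$. Put $y=m-\max(M_0,0)$, so that $y(0)=V_0\min(X_0,S_{in}-S_0)>0$. As long as $S\geq0$ and $y\geq0$, one has $m\geq0$ and $\xi\in[0,S_{in}]\times J$. Since $\mu(S)\leq S\max|\mu'|$ on this rectangle, (\ref{eS}) and (\ref{em}) then give
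\[
\dot S\geq-C(S+|\epsilon|),\qquad \dot y\geq-C|\epsilon|,
\]
with $C$ independent of $\epsilon$ and of the inputs. Hence
\[
S(t)\geq S_0e^{-C\theta}-|\epsilon|,\qquad y(t)\geq y(0)-C\theta|\epsilon| .
\]
For $\bar\epsilon$ small, both right-hand sides exceed a constant $c>0$. Thus neither $S$ nor $y$ can reach zero, and one can take $K=\{V\in J,\ S\geq c,\ y\geq c\}$.
\eproof

In particular, for small $\epsilon$, an optimal trajectory of the $\epsilon$-problem can be continued up to time $T$, for instance with $Q=0$ and $u_2=0$. As in \cite{RD}, any admissible continuation may be used.

We can now prove the convergence. The proof in \cite{RD} combines Filippov's Lemma, the Dunford--Pettis Theorem and the compactness theorem for perturbed differential inclusions. Silva and Tr\'elat \cite{ST} study the same smoothing for general single-input affine systems. For such systems, the usual alternative to inclusions is to extract a weakly convergent sequence of controls, and to show that trajectories depend continuously on controls for the weak topology (see \cite[Proposition 3.3]{Trelat}). Proposition 1 replaces both arguments. The comparison of final times is the same as in \cite{RD}.\\

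\noindent{\bf Proposition 3.} Let Assumptions 1 and 2 hold and let $G_2(\cdot)$ be bounded. Let $\epsilon_n\to0$, and let $\xi_n(\cdot)$ be optimal trajectories of the $\epsilon_n$-problems, with minimal times $T_n$, continued up to time $T$ for $n$ large. Then:
\begin{enumerate}
\item the sequence $\xi_n(\cdot)$ has a sub-sequence that converges uniformly on $[0,T]$;
\item the limit $\bar\xi(\cdot)$ of any such sub-sequence is an optimal trajectory of the original problem, and along it $\dot\xi_n\to\dot{\bar\xi}$ weakly in $L^1$;
\item $T_n\to T$.
\end{enumerate}

\bproof
By Proposition 2 with $\theta=T$, the $\xi_n$ take their values in $K$ for $n$ large. The right-hand side of (\ref{aug}) is bounded there, so they have a common Lipschitz constant $L$. The Arzel\`a--Ascoli Theorem gives point 1.

Let a sub-sequence converge uniformly to $\bar\xi$, which starts at $z_0$ and stays in $K$. Integrating (\ref{eV}) and (\ref{em}) over $[s,t]$ shows that $\xi_n$ satisfies the relations (\ref{rel}) up to errors $O(|\epsilon_n|)$. As $V$, $m$ and $\mu(S)m$ are uniformly continuous functions on $K$, the limit $\bar\xi$ satisfies (\ref{rel}) exactly. By Proposition 1, it is a trajectory of (\ref{dyn}).

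Let $\tau\leq T$ be any cluster point of $T_n$ along this sub-sequence. From $\|\xi_n(\tau)-z_f\|\leq L|\tau-T_n|$ one gets $\bar\xi(\tau)=z_f$. The definition of $T$ forces $\tau=T$, so $\bar\xi$ is optimal and $T_n\to T$ along the sub-sequence. Since the extraction can be made within any given sub-sequence, point 3 follows.

Finally, uniform convergence gives
\[
\int_0^T\varphi(t)\,\big(\dot\xi_n(t)-\dot{\bar\xi}(t)\big)\,dt\longrightarrow0
\]
when $\varphi$ is the indicator of an interval, hence when it is a step function. Step functions are dense in $L^1$ and $\|\dot\xi_n-\dot{\bar\xi}\|\leq2L$, so this holds for every $\varphi\in L^1(0,T)$, and in particular for every $\varphi\in L^\infty(0,T)$. This completes point 2.
\eproof

Proposition 3 contains \cite[Proposition 3]{RD}, where convergence takes place on $[0,\lim T_n]=[0,T]$. It does not require $\epsilon_n$ to be monotonic, nor $G_1$ and $G_2$ to be independent. Applying it to every sub-sequence gives the corollary of \cite{RD} as well.\\

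\noindent{\bf Corollary.} Under the hypotheses of Proposition 3, suppose that $\bar\xi(\cdot)$ is the only optimal trajectory of the original problem. Then the whole sequence satisfies $\xi_n\to\bar\xi$ uniformly and $\dot\xi_n\to\dot{\bar\xi}$ weakly in $L^1$.

\section{Study of the target}
\label{target}

In applications the target is the set ${\cal T}=[0,S_{ref}]\times\{V_{max}\}$. It is reduced to $z_f$ in \cite[Proposition 1]{RD} by means of Moreno's theorem. The variable $m$ gives a direct argument under the following condition.\\

\noindent{\bf Assumption 3.} One has $\mu(S)\leq\mu(S_{ref})$ for $S\in[0,S_{ref}]$, and
\[
Q_{max}\geq\mu(S_{ref})\left(\frac{M_0}{S_{in}-S_{ref}}+V_{max}\right).
\]

When $M_0\geq0$, this follows from the hypotheses of \cite{RD}. They require the smallest local maximum point $\bar S_-$ of $\mu$ to lie in $(S_{ref},S_{in})$, so that $\mu$ is non-decreasing on $[0,\bar S_-]$. They also give the above inequality with $\bar S_-$ in place of $S_{ref}$, which is then stronger.\\

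\noindent{\bf Proposition 4.} Under Assumptions 1 and 3, one has $T<+\infty$, and the targets ${\cal T}$ and $z_f$ have the same optimal trajectories from $z_0$.\\

\bproof
By Proposition 2 with $\epsilon=0$, the trajectories of (\ref{dyn}) remain in $\Omega$ with $m>0$, so $m$ increases along them. Fill the tank at rate $Q_{max}$ and then take $Q=0$. From then on $\dot S\leq-\mu(S)V_0X_0/V_{max}$, which is below a negative constant while $S\geq S_{ref}$. Hence ${\cal T}$ is reachable.

It remains to show that $T<\tau$ whenever a trajectory is in ${\cal T}\setminus\{z_f\}$ at time $\tau$. Let $t_1<\tau$ be the last time at which $S=S_{ref}$, let $a=\mu(S_{ref})$, and let $m_f$ be the value of $m$ at $z_f$. On $[t_1,\tau]$ one has $\dot m\leq am$. Together with (\ref{m}), this gives
\[
m(t_1)\leq m_f<m(\tau)\leq m(t_1)e^{a(\tau-t_1)} .
\]
From time $t_1$, follow instead the path $S=S_{ref}$, $m=m(t_1)e^{a(t-t_1)}$. It reaches $m=m_f$, that is $z_f$, strictly before $\tau$. Until then $\dot V=am/(S_{in}-S_{ref})$ lies in $[0,Q_{max}]$ by Assumption 3, so this path is a trajectory by Proposition 1.
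\eproof

\noindent{\em Remark.} For $M_0<0$, the hypotheses listed in \cite{RD} do not ensure that $z_f$ is reachable, which is why Assumption 2 has been made explicit. Take $S_0=S_{ref}$, $X_0$ small and $V_0$ slightly below $V_{max}$. Then $M_0/(S_{in}-S)+V_{max}<0$ on $[\bar S_-,S_{in})$, so the condition of \cite{RD} on the flow rate holds for every $Q_{max}>0$. For $Q_{max}$ small, however, $\dot S<0$ near $S=S_{ref}$ whatever the input, and $S(t)<S_{ref}$ for all $t>0$.

\section{Conclusion}
\label{concl}

In terms of total biomass and volume, the trajectories of a fed-batch reactor are the continuous paths that satisfy one integral identity and bounds on the increments of the volume. For a reachable target point and a bounded additional vector field, the convergence of the smooth approximation then follows from an elementary bound and the Arzel\`a--Ascoli Theorem. The weak convergence of the velocities comes as a consequence. The argument uses the structure of the model, and does not address the convergence of adjoint vectors or the optimal synthesis conjectured in \cite{RD}.

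\begin{thebibliography}{9}

\bibitem{BGM} T. Bayen, P. Gajardo and F. Mairet, Optimal synthesis for the minimum time control problems of fed-batch bioprocesses for growth functions with two maxima, {\em J. Optim. Theory Appl.} 158, 521--553, 2013.

\bibitem{Doss} H. Doss, Liens entre \'equations diff\'erentielles stochastiques et ordinaires, {\em Ann. Inst. H. Poincar\'e B} 13, 99--125, 1977.

\bibitem{Kelley} H.J. Kelley, A transformation approach to singular subarcs in optimal trajectory and control problems, {\em J. SIAM Control} 2, 234--240, 1964.

\bibitem{Moreno} J. Moreno, Optimal time control of bioreactors for the wastewater treatment, {\em Optimal Control Appl. Methods} 20, 145--164, 1999.

\bibitem{RD} A. Rapaport and D. Dochain, Minimal time control of fed-batch processes with growth functions having several maxima, {\em IEEE Trans. Automat. Control} 56, 2011. Statements are numbered as in arXiv:1010.4930.

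\bibitem{ST} C. Silva and E. Tr\'elat, Smooth regularization of bang-bang optimal control problems, {\em IEEE Trans. Automat. Control} 55(11), 2488--2499, 2010.

\bibitem{Spinelli} P. Spinelli and G.S. Rakotonirainy, Minimum time problem synthesis, {\em Systems Control Lett.} 10(4), 281--290, 1988.

\bibitem{Sussmann} H.J. Sussmann, On the gap between deterministic and stochastic ordinary differential equations, {\em Ann. Probab.} 6, 19--41, 1978.

\bibitem{Trelat} E. Tr\'elat, Some properties of the value function and its level sets for affine control systems with quadratic cost, {\em J. Dyn. Control Syst.} 6(4), 511--541, 2000. Statements are numbered as in arXiv:math/0607424.

\end{thebibliography}

\end{document}
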